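# Generic Square-Root Metric Subregularity of Tame Convex Systems with Applications to Smoothed Complexity and Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order of Hölder metric subregularity of a convex system can be exponentially small in the dimension, and there may be no positive order at all. We show that this behavior disappears under a generic change of the linear part of the system, simultaneously for all right-hand sides. Let $F$ be a multifunction between Euclidean spaces whose graph is closed, convex, and definable in an o-minimal structure. For almost every matrix $A$, the mapping $F+A$ is metrically subregular of order $1/2$ at every point of its graph, uniformly on bounded parts of the graph. This order is sharp and does not depend on dimensions or degrees. If the graph is compact and semialgebraic and $A$ is uniformly distributed in a cube, then with high probability the logarithm of the uniform modulus is polynomially bounded in the size of the data. As a consequence, once the constraint matrices and the objective of a semidefinite program are randomly perturbed, its optimal solution can, with high probability, be approximated in polynomial time for every rational right-hand side with finite optimal value. For generic definable convex programs with compact constraint graph, we also obtain convergence rates of the proximal point method that are uniform in the right-hand side.

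## 1 Introduction

A set-valued mapping $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ is called *metrically $q$-subregular* at a point $(\bar x,\bar y)$ of its graph, where $q\in(0,1]$, if

$$d\big(x;F^{-1}(\bar y)\big)\le c\,d\big(\bar y;F(x)\big)^q\quad\text{for all }x\in U\tag{1.1}$$

with some $c>0$ and some neighborhood $U$ of $\bar x$. Li and Mordukhovich [18] gave coderivative conditions for this property, computed $q$ for a class of composite polynomial systems, and showed how $q$ controls the convergence of the proximal point method. They also emphasized that subregularity can be destroyed by small perturbations. Their work raises the question of which order $q$ one should expect for the systems met in optimization.

For convex systems the worst case is well understood. Hoffman's theorem [15] gives $q=1$ for polyhedral systems, with a constant independent of $\bar y$. Robinson's theorem [25] gives $q=1$ for a convex multifunction when $\bar y$ is an interior point of its range, with a constant inversely proportional to the distance from $\bar y$ to the boundary. On the boundary the order can be very small. The sharp exponent is $d^{-n}$ for systems of convex polynomials of even degree $d$ in $n$ variables [6, 11], and it is $2^{-(p-1)}$ for semidefinite systems of order $p$ [27]; see [21] for recent estimates of the constants. For the exponential cone, (1.1) can fail for every $q>0$ [19].

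The usual genericity theorems [9, 16, 23] and probabilistic analyses of condition numbers [2, 10] avoid this difficulty by moving the right-hand side off the boundary. This is not always legitimate. In low-rank recovery, for instance, the matrix $A$ is random, but $b=Ax_0$ is produced by a structured point $x_0$ and often lies exactly on the boundary. In parametric optimization all right-hand sides have to be treated together.

This paper determines the order of subregularity of tame convex systems when *the linear part is generic and the right-hand side is arbitrary*. The answer is $q=1/2$ in all dimensions. Suppose that the graph of $F$ is compact, convex, and definable in an o-minimal structure, and put $F_A:=F+A$. We prove that for almost every matrix $A$ there is $\gamma<\infty$ such that

$$d\big(x;F_A^{-1}(y)\big)\le\gamma\,\frac{\delta}{\sqrt{\delta+\rho(y)}}\le\gamma\sqrt\delta,\qquad\delta:=d\big(y;F_A(x)\big),\tag{1.2}$$

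for all $x$ in the domain and *all* $y$ in the range of $F_A$. Here $\rho(y)$ is the distance from $y$ to the boundary of the range. Thus the constant is independent of the right-hand side, as in Hoffman's theorem, and Robinson's factor $1/\rho$ improves to $1/\sqrt\rho$. We also bound the distribution of $\gamma$ for a randomly perturbed matrix. For semialgebraic data, $\log\gamma$ is polynomially bounded with high probability. This leads to a smoothed polynomial-time algorithm that approximates the optimal *solution* of a semidefinite program, for all right-hand sides with finite optimal value and without any constraint qualification.

The closest earlier result known to us is qualitative. Ewald, Larman and Rogers [12] and Zalgaller [29] proved that, for almost every linear projection of a convex body, each boundary point of the image has exactly one preimage. Estimate (1.2) contains a uniform quantitative form of this fact for definable bodies. For $m=1$ the boundary has at most two points, and (1.2) reduces to quadratic growth under a generic linear perturbation, which follows from Alexandrov's theorem; see [4, 9] for finer semialgebraic results. For $m\ge2$ there can be a continuum of boundary points, and the worst of them moves with $A$.

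Our proof selects a worst boundary point as a function of $A$ and compares the selections at nearby matrices. Differentiating a bad configuration with respect to a generic projection is an idea of Mather [20]. The square root comes from Glaeser's inequality [13] for nonnegative functions. The required regularity of the selection comes from counting intervals on lines, a standard device of quantitative tame geometry [28].

Section 2 collects the tools. Section 3 proves the basic inequality, which also covers structured families of matrices. Section 4 contains the main theorems and examples showing their sharpness. Section 5 derives error bounds for inequality systems, conic systems, and rank-one measurements. Section 6 treats convex programs and smoothed complexity, and Section 7 treats the proximal point method.

All spaces are Euclidean, $\mathbb B$ is the closed unit ball, and $B(\theta,r)$ is an open ball. Linear mappings carry the operator norm. We write $\operatorname{gph}$, $\operatorname{dom}$, $\operatorname{rge}$, $\operatorname{bd}$ and $\operatorname{vol}$ for graph, domain, range, boundary and Lebesgue measure, and $[t]_+:=\max\{t,0\}$. Graphs are assumed to be nonempty. The cone of positive semidefinite matrices of order $p$ is $\mathbb S^p_+$. Symmetric matrices are identified with vectors through their entries on and above the diagonal.

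## 2 Preliminaries from Tame Geometry and Real Analysis

We fix an o-minimal structure on the real field and call its sets and mappings *definable*; see [8]. Semialgebraic sets are definable in every such structure. There is a structure containing also the exponential function and all analytic functions restricted to compact boxes.

We use the following standard facts. A set described by a first-order formula involving definable sets is definable. A definable function of one variable has a limit, possibly infinite, at $+\infty$. A definable set of measure zero is nowhere dense, and a semialgebraic one lies in an algebraic hypersurface. A property holds *generically* if it holds outside a definable set of measure zero.

A semialgebraic set $S\subset\mathbb R^N$ has *format* $(l,s,d)$, where $s,d\ge2$, if it is the projection of a subset of $\mathbb R^{N+l}$ given by a Boolean combination of $s$ polynomial inequalities of degree at most $d$. The coefficients are arbitrary. The representation $X=YY^T$ shows that $\mathbb S^p_+$ has a format with $l,s=O(p^2)$ and $d=2$.

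The first lemma records uniform finiteness [8] and a consequence of effective quantifier elimination [3, Theorem 14.16]. Points count as intervals.

**Lemma 2.1 (counting intervals).**

**(i)** *For a definable family of subsets of $\mathbb R$, there is $D_0$ such that every member is a union of at most $D_0$ intervals.*

**(ii)** *Let a subset of $\mathbb R$ be described by a formula with $\omega\ge1$ quantifier blocks of at most $N$ variables each, involving $s\ge2$ real polynomials of degree at most $d\ge2$. Then it is a union of at most $(sd)^{(CN)^\omega}$ intervals, where $C$ is an absolute constant.*

The second lemma turns such a count into an approximate Lipschitz property. Put $\Theta:=[0,1]^k$.

**Lemma 2.2 (approximate Lipschitz property).** *Let $g\colon\mathbb R^k\to[-1,1]^J$ be measurable and vanish outside $\Theta$. Assume that each set $\{g_j>\alpha\}$ meets each line parallel to a coordinate axis in at most $D_0$ intervals. Then for every $L>0$ there is a set $E$ with*

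$$\operatorname{vol}E\le4\cdot12^kkJD_0/L$$

*and the following property. If $\theta\notin E$ and $r>0$, then every ball of radius $r/4$ contained in $B(\theta,r)$ includes a point $\theta'$ with $\|g(\theta')-g(\theta)\|\le Lr$.*

**Proof.** A union of $D_0$ intervals differs from its translate by $t$ in a set of length at most $2D_0|t|$. Integrating over $\alpha\in[-1,1]$ and over the lines meeting $\Theta$, we get

$$\int_{\mathbb R^k}|g_j(\theta+te_i)-g_j(\theta)|\,d\theta\le4D_0|t|.$$

Hence $g$ has bounded variation, and its variation measure $\mu$ has mass at most $4kJD_0$. Let $M(\theta):=\sup_{r>0}\mu(B(\theta,r))/\operatorname{vol}B(\theta,r)$. At every Lebesgue point $\theta$ of $g$ we have, by [1, Lemma 3.81],

$$\int_{B(\theta,r)}\|g(\theta')-g(\theta)\|\,d\theta'\le r\int_0^1\frac{\mu(B(\theta,tr))}{t^k}\,dt\le rM(\theta)\operatorname{vol}B(\theta,r).$$

Let $E$ consist of the non-Lebesgue points and the points where $M>4^{-k}L$. The Hardy–Littlewood inequality $\operatorname{vol}\{M>\lambda\}\le3^k\mu(\mathbb R^k)/\lambda$ gives the bound on $\operatorname{vol}E$. For $\theta\notin E$, the mean of $\|g-g(\theta)\|$ over a ball of radius $r/4$ inside $B(\theta,r)$ is at most $4^krM(\theta)\le Lr$. $\square$

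## 3 A Square-Root Inequality at Supporting Points

Let $S\subset\mathbb B\subset\mathbb R^N$ be a nonempty compact definable set. Let $\pi(\theta)\colon\mathbb R^N\to\mathbb R^m$ be a family of linear mappings whose entries are polynomials of degree at most two in $\theta\in\mathbb R^k$. Fix $\beta>0$ such that

$$\|\pi(\theta)\|\le\beta,\qquad\|\nabla\pi(\theta)h\|\le\beta\|h\|,\qquad\|\nabla^2\pi(\theta)(h,h)\|\le\beta\|h\|^2\quad(\theta\in\Theta,\ h\in\mathbb R^k).$$

We call $(\eta,\bar z)\in\mathbb R^m\times S$ a *supporting pair* for $\theta$ if $\|\eta\|=1$ and

$$\langle\eta,\pi(\theta)(z-\bar z)\rangle\ge0\quad\text{for all }z\in S.\tag{3.1}$$

Given $\tau>0$, let $\Theta_\tau$ be the set of $\theta\in\Theta$ for which the inequality

$$\big\|\nabla_\theta\langle\eta,\pi(\theta)(z-\bar z)\rangle\big\|\le\tau\,\|\pi(\theta)(z-\bar z)\|^{1/2}\tag{3.2}$$

fails for some supporting pair $(\eta,\bar z)$ and some $z\in S$. The gradient in (3.2) is taken with $\eta$, $z$ and $\bar z$ held fixed.

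**Theorem 3.1 (square-root inequality for all supporting pairs).** *There is a constant $D$, depending only on $S$, $m$ and $k$, such that*

$$\operatorname{vol}\Theta_\tau\le D\sqrt\beta/\tau\quad\text{for all }\tau>0.\tag{3.3}$$

*One constant serves for all members of a definable family of sets $S$. If $S$ is semialgebraic of format $(l,s,d)$, one can take $\log D\le(N+l+m+k)^C\log(sd)$ with an absolute constant $C$.*

**Proof.** Put $L:=\tau/\sqrt{80\beta}$. We will have $D\ge9$, so (3.3) is trivial for $L<1$. Assume that $L\ge1$.

**(i) Selecting a violation.** For $\theta\in\Theta$, let $W(\theta)$ be the set of triples $(\eta,\bar z,z)$ such that $(\eta,\bar z)$ is a supporting pair for $\theta$ and $z\in S$. This set is nonempty and compact. The polynomial

$$\Delta:=\big\|\nabla_\theta\langle\eta,\pi(\theta)(z-\bar z)\rangle\big\|^4-\tau^4\|\pi(\theta)(z-\bar z)\|^2$$

has a positive maximum on $W(\theta)$ exactly when $\theta\in\Theta_\tau$. For such $\theta$, select the lexicographically smallest maximizer $(\eta,\bar z,z)$ and put $g(\theta):=(\eta,\bar z)$. Put $g:=0$ outside $\Theta_\tau$.

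The intersections of the sets $\{g_j>\alpha\}$ with lines parallel to the axes form a definable family. Its parameters are $\alpha$, $\tau$, the line, the coefficients of $\pi$, and the parameters of $S$, if any. By Lemma 2.1(i), each intersection consists of at most $D_0$ intervals, where $D_0\ge1$ is independent of all these parameters.

In the semialgebraic case, membership in $W(\theta)$ is expressed with two quantifier blocks. Being the selected triple requires one further universal comparison with the other triples, and the condition $g_j>\alpha$ requires one further existential block. Hence each intersection is described with an absolutely bounded number of blocks of $O(N+l+m)$ variables, using $O(s+N+m)$ polynomials of degree $O(d)$. Lemma 2.1(ii) gives $\log D_0\le(N+l+m)^{O(1)}\log(sd)$.

Let $E$ be the set supplied by Lemma 2.2 for $g$ and $L$. We claim that $\Theta_\tau\subset E$. Since $\sqrt{80}<9$, this proves the theorem with $D:=36\cdot12^kk(m+N)D_0$.

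**(ii) Choosing a second parameter.** Suppose that $\theta\in\Theta_\tau\setminus E$, and let $(\eta,\bar z,z)$ be its selected triple. Put

$$u:=z-\bar z,\qquad w:=\nabla_\theta\langle\eta,\pi(\theta)u\rangle.$$

Then $\|u\|\le2$, $\|w\|\le2\beta$, and

$$\|w\|^2>\tau^2\|\pi(\theta)u\|.\tag{3.4}$$

In particular, $w\ne0$. Set $r:=\|w\|/(20\beta L^2)$, so that $Lr\le1/10$. Apply Lemma 2.2 to the ball of radius $r/4$ centered at $\theta-3rw/(4\|w\|)$. We obtain $\theta'$ with

$$\|\theta'-\theta\|\le r,\qquad\langle w,\theta'-\theta\rangle\le-\tfrac12r\|w\|,\qquad\|g(\theta')-g(\theta)\|\le Lr.\tag{3.5}$$

Since $\|g(\theta)\|\ge1>Lr$, we have $g(\theta')\ne0$. Thus $\theta'\in\Theta_\tau$, and $g(\theta')=(\eta',\bar z')$ is a supporting pair for $\theta'$.

**(iii) Comparing the two supporting pairs.** Write $\pi:=\pi(\theta)$, $\pi':=\pi(\theta')$, $\xi:=\pi^*\eta$ and $\xi':=\pi'^*\eta'$. Condition (3.1) gives $\langle\xi',z-\bar z'\rangle\ge0$ and $\langle\xi,\bar z'-\bar z\rangle\ge0$. Adding these inequalities yields

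$$0\le\langle\xi',u\rangle+\langle\xi'-\xi,\bar z-\bar z'\rangle.\tag{3.6}$$

By (3.5) we have $\|\xi'-\xi\|\le\beta Lr+\beta r\le2\beta Lr$ and $\|\bar z-\bar z'\|\le Lr$. So the last term in (3.6) is at most $2\beta L^2r^2$. For the other term, Taylor's formula and (3.5) give

$$\begin{aligned}\langle\xi',u\rangle&=\langle\eta',\pi u\rangle+\langle\eta,(\pi'-\pi)u\rangle+\langle\eta'-\eta,(\pi'-\pi)u\rangle\\&\le\|\pi u\|+\big(-\tfrac12r\|w\|+\beta r^2\big)+2\beta Lr^2.\end{aligned}$$

Substituting into (3.6), we arrive at

$$0\le\|\pi u\|-\tfrac12r\|w\|+5\beta L^2r^2=\|\pi u\|-\frac{\|w\|^2}{80\beta L^2}=\|\pi u\|-\frac{\|w\|^2}{\tau^2}.$$

This contradicts (3.4) and proves the claim. $\square$

Covering $\mathbb R^k$ by unit cubes, we see that for almost every $\theta\in\mathbb R^k$ inequality (3.2) holds with a single finite $\tau$ for all supporting pairs and all $z\in S$.

## 4 Uniform Square-Root Subregularity of Convex Multifunctions

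Given $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ and an $m\times n$ matrix $A$, write $F_A(x):=F(x)+Ax$. We first consider compact graphs, for which everything is governed by one number.

**Definition 4.1 (boundary modulus).** *Let $F$ have a compact convex graph. The* BOUNDARY MODULUS $\gamma(F_A)\in[0,\infty]$ *is the infimum of all $\tau>0$ such that*

$$\|x-\bar x\|\le\tau\|y-\bar y\|^{1/2}\quad\text{whenever }(x,y),(\bar x,\bar y)\in\operatorname{gph}F_A\text{ and }\bar y\in\operatorname{bd}\operatorname{rge}F_A.\tag{4.1}$$

**Theorem 4.2 (uniform square-root estimate and distribution of its constant).** *Let $\operatorname{gph}F\subset R\mathbb B$ be compact, convex, and definable.*

**(i)** *If $\gamma(F_A)<\infty$, then (1.2) holds with $\gamma=\gamma(F_A)$ for all $x\in\operatorname{dom}F$ and all $y\in\operatorname{rge}F_A$ with $\delta>0$.*

**(ii)** *Let $A_0$ be any matrix and let $\sigma>0$. Let $A=A_0+\sigma\theta$, where the entries of $\theta$ are independent and uniformly distributed on $[0,1]$. Then*

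$$\operatorname{Prob}\{\gamma(F_A)>\tau\}\le\frac{D\sqrt{\beta R}}{\sigma\tau}\quad\text{for all }\tau>0,\qquad\beta:=1+\|A_0\|+\sigma\sqrt{mn}.\tag{4.2}$$

*In particular, $\gamma(F_A)<\infty$ for generic $A$. The constant $D$ does not depend on $A_0$, $\sigma$ or $R$, and it is uniform over definable families of mappings $F$. If $\operatorname{gph}F$ is semialgebraic of format $(l,s,d)$, one can take*

$$\log D\le(n+m+l)^C\log(sd)$$

*with an absolute constant $C$.*

**Proof.** To verify (i), choose $y'\in F_A(x)$ with $\|y'-y\|=\delta$. Extend the segment from $y'$ to $y$ to the last point $\bar y$ of the compact convex set $\operatorname{rge}F_A$ on this ray. Then $\bar y$ is a boundary point of the range, and $t:=\|\bar y-y\|\ge\rho(y)$. Take $\bar x\in F_A^{-1}(\bar y)$. By (4.1) we have $\|x-\bar x\|\le\gamma\sqrt{t+\delta}$. By convexity of the graph, the point $(tx+\delta\bar x)/(t+\delta)$ belongs to $F_A^{-1}(y)$. Its distance to $x$ is

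$$\frac{\delta}{t+\delta}\|x-\bar x\|\le\frac{\gamma\delta}{\sqrt{t+\delta}}\le\frac{\gamma\delta}{\sqrt{\rho(y)+\delta}}.$$

To verify (ii), apply Theorem 3.1 with

$$S:=R^{-1}\operatorname{gph}F,\qquad\pi(\theta)(x,v):=(A_0+\sigma\theta)x+v.$$

Let $(x,y)$ and $(\bar x,\bar y)$ be as in (4.1), and put $z:=R^{-1}(x,y-Ax)$ and $\bar z:=R^{-1}(\bar x,\bar y-A\bar x)$. The convex set $\operatorname{rge}F_A$ has a supporting hyperplane at $\bar y$. Hence $(\eta,\bar z)$ is a supporting pair for some unit vector $\eta$. The gradient in (3.2) is the matrix $\sigma R^{-1}\eta(x-\bar x)^T$, whose Euclidean norm is $\sigma R^{-1}\|x-\bar x\|$. Also $\pi(\theta)(z-\bar z)=R^{-1}(y-\bar y)$. Thus (4.1) holds whenever $\theta\notin\Theta_{\sigma\tau/\sqrt R}$, and (4.2) follows from (3.3).

The rescaled graphs form a definable family, and rescaling preserves the format. This gives the statements about $D$. $\square$

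The dependence on $R$ in (4.2) allows us to remove compactness.

**Theorem 4.3 (generic square-root subregularity at every point).** *Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed, convex, and definable graph. For generic $A$ there is $c>0$ such that*

$$d\big(x;F_A^{-1}(\bar y)\big)\le c\,\big(1+\|(x,y)\|+\|(\bar x,\bar y)\|\big)^{1/2}\|y-\bar y\|^{1/2}\tag{4.3}$$

*for all $(x,y),(\bar x,\bar y)\in\operatorname{gph}F_A$. If $\bar y$ is not an interior point of $\operatorname{rge}F_A$, the left-hand side can be replaced by $\|x-\bar x\|$. In particular, $F_A$ is metrically $\frac12$-subregular at every point of its graph.*

**Proof.** For large $R$, let $F^R$ be the mapping with graph $\operatorname{gph}F\cap R\mathbb B$. These mappings form a definable family. Hence the limit

$$\ell(A):=\lim_{R\to\infty}\gamma(F^R_A)/\sqrt R\in[0,\infty]$$

exists and is a definable function of $A$. By (4.2) and Fatou's lemma, the set $\{\ell>\tau\}$ has measure at most $D\sqrt\beta/\tau$ in any fixed unit cube of matrices. So $\ell(A)<\infty$ for generic $A$. For such $A$ there are $c_1$ and $R_1$ with $\gamma(F^R_A)\le c_1\sqrt R$ for all $R\ge R_1$.

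Given two points of $\operatorname{gph}F_A$, put $R:=R_1+(1+\|A\|)(\|(x,y)\|+\|(\bar x,\bar y)\|)$. Both points belong to $\operatorname{gph}F^R_A$, and (4.3) follows from Theorem 4.2(i). If $\bar y$ is not interior to $\operatorname{rge}F_A$, then it is a boundary point of $\operatorname{rge}F_A^R$, and (4.1) applies.

Finally, let $\|x-\bar x\|\le1$. If $d(\bar y;F_A(x))\le1$, use (4.3) with the point $y\in F_A(x)$ nearest to $\bar y$. Otherwise (1.1) with $q=1/2$ and $c=1$ is trivial. $\square$

The next two examples show that the order cannot be improved and that convexity cannot be dropped.

**Example 4.4 (sharpness in all dimensions).** Let $F(x):=\{y\in\mathbb R^m\mid y_1\ge\|x\|^2\}$. Let $A$ be any matrix, with first row $a$, and put $\bar x:=-a/2$. For $y_1=\rho-\|a\|^2/4$ with $\rho\ge0$, the set $F_A^{-1}(y)$ is the closed ball of radius $\sqrt\rho$ around $\bar x$. A point $x$ with residual $\delta>0$ satisfies

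$$d\big(x;F_A^{-1}(y)\big)=\sqrt{\rho+\delta}-\sqrt\rho\ge\frac{\delta}{2\sqrt{\rho+\delta}}.$$

Hence no order $q>1/2$ is possible for any $A$. Intersecting the graph with a large ball shows that the dependence on both $\delta$ and $\rho$ in (1.2) is optimal.

**Example 4.5 (failure without convexity).** For $m\ge2$, define $F\colon\mathbb R\rightrightarrows\mathbb R^m$ by

$$F(x):=\{y\mid x^{m+1}+y_mx^{m-1}+\dots+y_2x+y_1=0\}.$$

For $A=(a_1,\dots,a_m)^T$, the inclusion $y\in F_A(x)$ means that $x^{m+1}+\sum_j(y_j-a_jx)x^{j-1}=0$. We can choose $y=\bar y$ so that this polynomial equals $(x-\bar x)^{m+1}$, where $\bar x=a_m/(m+1)$. Then $F_A^{-1}(\bar y)=\{\bar x\}$ and $\bar y-(x-\bar x)^{m+1}e_1\in F_A(x)$. So for every $A$ there is a point at which the order is at most $1/(m+1)$.

## 5 Square-Root Error Bounds for Convex and Conic Systems

We begin with inequality systems. The following result applies, in particular, to convex polynomials of any degree.

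**Corollary 5.1 (error bounds for inequality systems).** *Let $K\subset\mathbb R^n$ be nonempty, closed, convex, and definable. Let $g\colon\mathbb R^n\to\mathbb R^m$ have convex definable components, and put $\Omega_b:=\{x\in K\mid g(x)+Ax\le b\}$. For generic $A$ and every $R>0$ there is $c>0$ such that*

$$d(x;\Omega_b)\le c\,\big\|[g(x)+Ax-b]_+\big\|^{1/2}$$

*for all $x\in K\cap R\mathbb B$ and all $b$ with $\Omega_b\cap R\mathbb B\ne\emptyset$.*

**Proof.** Let $F(x):=g(x)+\mathbb R^m_+$ for $x\in K$ and $F(x):=\emptyset$ otherwise. Let $M$ bound the absolute values of the components of $g(x)+Ax$ on $R\mathbb B$. Replacing each $b_i$ by $\min\{b_i,M\}$ can only shrink $\Omega_b$, and it changes neither $\Omega_b\cap R\mathbb B$ nor the residual on $R\mathbb B$. So we may assume that $|b_i|\le M$. Now apply (4.3) with $\bar y=b$, $\bar x\in\Omega_b\cap R\mathbb B$, and $y=b+[g(x)+Ax-b]_+$. $\square$

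For cones the estimate is global. Given a closed convex definable cone $K\subset\mathbb R^n$, let $\gamma_K(A)$ be the boundary modulus of the restriction of $A$ to $K\cap\mathbb B$. It satisfies (4.2) with $R=1$.

**Theorem 5.2 (global error bound for conic systems).** *Let $\gamma_K(A)\le\tau$, where $0<\tau<\infty$. For every $b\in A(K)$, the set $\Omega_b:=\{x\in K\mid Ax=b\}$ contains a point of norm at most $\tau^2\|b\|$, and*

$$d(x;\Omega_b)\le\tau\big(\|x\|+\tau^2\|b\|\big)^{1/2}\|Ax-b\|^{1/2}\quad\text{for all }x\in K.\tag{5.1}$$

**Proof.** Put $Y:=A(K\cap\mathbb B)$. Suppose first that $0\in\operatorname{bd}Y$. Then (4.1) with $(\bar x,\bar y)=(0,0)$ gives $\tau^2\|Ax\|\ge1$ for all unit vectors $x\in K$. So every point of $\Omega_b$ has norm at most $\tau^2\|b\|$.

Suppose next that $0\in\operatorname{int}Y$, and let $\bar y=A\bar x\in\operatorname{bd}Y$ with $\bar x\in K\cap\mathbb B$. Then $\|\bar x\|=1$, since otherwise $t\bar y\in Y$ for some $t>1$ and $\bar y$ would be interior. Now (4.1) with $(x,y)=(0,0)$ gives $\|\bar y\|\ge\tau^{-2}$. Thus $\tau^{-2}\mathbb B\subset Y$, and the first assertion follows again.

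To get (5.1), divide $x$ and $b$ by $\|x\|+\tau^2\|b\|$, when this number is nonzero, and apply Theorem 4.2(i). $\square$

The bound on the size of a solution is of the kind familiar from Renegar's condition theory [24]. The new part is (5.1), which holds for the semidefinite, power, and exponential cones at all feasible right-hand sides.

Theorem 3.1 also applies when the constraint matrices must keep a prescribed structure. We illustrate this with the rank-one measurements used in phase retrieval [7]. Given $a_1,\dots,a_m\in\mathbb R^p$, put

$$\mathcal A(X):=\big(\langle Xa_i,a_i\rangle\big)_{i=1}^m,\qquad\Omega_b:=\{X\in\mathbb S^p_+\mid\mathcal A(X)=b\}.$$

**Theorem 5.3 (error bounds for rank-one measurements).** *For any $m$ and $p$ and almost every $(a_1,\dots,a_m)$, the following holds. For every $b$ with $\Omega_b\ne\emptyset$ and every $R>0$, there is $c=c(b,R)$ such that*

$$d(X;\Omega_b)\le c\,\|\mathcal A(X)-b\|^q\quad\text{for all }X\in\mathbb S^p_+\cap R\mathbb B,$$

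*where $q=1/2$ if all $b_i$ are positive and $q=1/4$ otherwise.*

**Proof.** *Case 1: all $b_i>0$.* We may assume that any $p$ or fewer of the vectors $a_i$ are linearly independent. We may also assume that (3.2) holds with a finite $\tau$ for $S=\mathbb S^p_+\cap\mathbb B$, $\theta=(a_1,\dots,a_m)$ and $\pi(\theta)=\mathcal A$. If $b$ is interior to $\mathcal A(\mathbb S^p_+)$, Robinson's theorem [25] gives the estimate even with $q=1$. Otherwise there is a unit vector $\eta$ with

$$\sum_i\eta_ia_ia_i^T\succeq0,\qquad\langle\eta,b\rangle=0.$$

If at most $p$ of the $\eta_i$ were nonzero, linear independence would force $\eta\ge0$, and then $\langle\eta,b\rangle>0$. Hence the vectors $a_i$ with $\eta_i\ne0$ span $\mathbb R^p$.

Fix $\bar X\in\Omega_b$ and put $U:=X-\bar X$. The gradient of $\langle\eta,\mathcal A(U)\rangle$ with respect to $a_i$ is $2\eta_iUa_i$. After scaling $X$ and $\bar X$ into $S$, inequality (3.2) gives $\sum_i\eta_i^2\|Ua_i\|^2\le c_1\|\mathcal A(X)-b\|$. By the spanning property, the left-hand side is at least a positive multiple of $\|U\|^2$.

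*Case 2: $I:=\{i\mid b_i=0\}$ is nonempty.* Let $P$ be the orthogonal projector onto $V:=\{a_i\mid i\in I\}^\perp$, and put $\delta:=\|\mathcal A(X)-b\|$. For $X\succeq0$ we have $\|Xa_i\|^2\le(\operatorname{tr}X)\langle Xa_i,a_i\rangle$. Therefore all solutions are supported on $V$, and $\|X-PXP\|\le c_2\sqrt\delta$ on $\mathbb S^p_+\cap R\mathbb B$. The matrix $PXP$ satisfies the equations indexed by $I$ exactly and the others up to $c_3\sqrt\delta$. If there are no other equations, the proof is complete.

Otherwise $V\ne\{0\}$, and the remaining equations form a system on $V$ with vectors $Pa_j$, $j\notin I$, and positive right-hand sides. For each of the finitely many sets $I$, the tuples for which the conclusion of Case 1 fails for this system form a semialgebraic set. It has measure zero by Fubini's theorem, applied with $(a_i)_{i\in I}$ fixed. Case 1 now gives $d(PXP;\Omega_b)\le c_4\delta^{1/4}$. $\square$

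## 6 Uniform Quadratic Growth and Smoothed Complexity

Let $F$ have a compact convex definable graph, and let $f\colon\mathbb R^n\to\mathbb R$ be convex and definable. Consider the programs

$$\text{minimize }\ \varphi(x):=f(x)+\langle a,x\rangle\quad\text{subject to }\ b\in F(x)+Ax,\tag{6.1}$$

and denote their optimal value by $v(b)$. Part (ii) of the next theorem covers constraints that cannot be perturbed, since a fixed matrix can be absorbed into $F$.

**Theorem 6.1 (quadratic growth for all right-hand sides).**

**(i)** *For generic $(A,a)$ there is $\kappa>0$ such that, for every $b\in\operatorname{rge}F_A$, problem (6.1) has a unique solution $x(b)$ and*

$$\|x-x(b)\|^2\le\kappa\big(d(b;F_A(x))+[\varphi(x)-v(b)]_+\big)\quad\text{for all }x\in\operatorname{dom}F.\tag{6.2}$$

*Moreover, $\|x(b)-x(b')\|^2\le\kappa\|b-b'\|$ for all $b,b'\in\operatorname{rge}F_A$.*

**(ii)** *Let $A=0$. For almost every $a$ there is $\kappa>0$ such that, whenever $b\in\operatorname{rge}F$ and $\lambda\in\partial v(b)$, the solution is unique and (6.2) holds with $\kappa(1+\|\lambda\|^2)$ in place of $\kappa$.*

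**Proof.** Put $G(x):=F(x)\times[f(x),\infty)$, and let $H(x):=G(x)+(Ax,\langle a,x\rangle)$. Let $\bar x$ solve (6.1), and put $\bar y:=(b,v(b))$. Then $\bar y\in H(\bar x)$, and $\bar y$ is not interior to $\operatorname{rge}H$. Given $x\in\operatorname{dom}F$, let $b'$ be the point of $F_A(x)$ nearest to $b$, and put

$$y:=\big(b',\max\{\varphi(x),v(b)\}\big)\in H(x).$$

Then $\|y-\bar y\|\le d(b;F_A(x))+[\varphi(x)-v(b)]_+$. All these points lie in a bounded set independent of $x$ and $b$. Theorem 4.3 applied to $G$ gives (6.2), and hence uniqueness. For the last claim in (i), assume by symmetry that $v(b')\le v(b)$ and put $x=x(b')$ in (6.2).

For (ii), let $a$ range over a unit cube. Apply Theorem 3.1 to a rescaled compact part of $\operatorname{gph}G$ large enough to contain the points just used, with $\pi(a)(x,u,t):=(u,t+\langle a,x\rangle)$. Since $\lambda\in\partial v(b)$, the vector $\eta:=(-\lambda,1)/\sqrt{1+\|\lambda\|^2}$ supports $\operatorname{rge}H$ at $\bar y$. Up to the fixed scaling factor, the gradient in (3.2) equals $(x-\bar x)/\sqrt{1+\|\lambda\|^2}$. This gives the assertion. $\square$

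We now turn to conic programs, without any a priori bound on the variables:

$$\text{minimize }\ \langle a,x\rangle\quad\text{subject to }\ Ax=b,\quad x\in K.\tag{6.3}$$

Here $K$ is a closed convex definable cone, and $v(b)$ again denotes the optimal value. Let $G$ be the mapping into $\mathbb R^{m+1}$ with graph $\{(x,0,t)\mid x\in K,\ t\ge0,\ \|(x,t)\|\le1\}$. Denote by $\gamma'_K(A,a)$ the boundary modulus of $x\mapsto G(x)+(Ax,\langle a,x\rangle)$. It also satisfies (4.2), with $m+1$ in place of $m$.

**Lemma 6.2 (size and stability of conic solutions).** *Let $\tau<\infty$ be an upper bound for $1$, $\|a\|$, $\gamma_K(A)$ and $\gamma'_K(A,a)$. If $v(b)$ is finite, then (6.3) has a unique solution $x(b)$. It satisfies $\|x(b)\|\le4\tau^6\|b\|$, and for all $x\in K$ we have*

$$\|x-x(b)\|^2\le2\tau^3\big(\|x\|+\|x(b)\|\big)\big(\|Ax-b\|+[\langle a,x\rangle-v(b)]_+\big).\tag{6.4}$$

**Proof.** Put $\Pi(x,t):=(Ax,\langle a,x\rangle+t)$ and $Y:=\Pi(K\times\mathbb R_+)$. Rescaling (4.1) gives

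$$\|x-\bar x\|^2\le\tau^2R\,\|\Pi(x,t)-\Pi(\bar x,0)\|\tag{6.5}$$

whenever $(x,t)$ and $(\bar x,0)$ belong to $(K\times\mathbb R_+)\cap R\mathbb B$ and $\Pi(\bar x,0)\notin\operatorname{int}Y$.

Since $v(b)$ is finite, no $x\in K$ satisfies $Ax=0$ and $\langle a,x\rangle<0$. Hence $0\notin\operatorname{int}Y$. Using (6.5) with $\bar x=0$, $t=[-\langle a,x\rangle]_+$ and $R=2\tau\|x\|$, we get

$$\|x\|\le2\tau^3\big(\|Ax\|+[\langle a,x\rangle]_+\big)\quad\text{for all }x\in K.$$

So the sublevel sets of (6.3) are compact, and a solution $\bar x$ exists. Theorem 5.2 gives $v(b)\le\tau^3\|b\|$, whence $\|\bar x\|\le4\tau^6\|b\|$.

The point $\Pi(\bar x,0)=(b,v(b))$ is not interior to $Y$. Applying (6.5) with $t=[v(b)-\langle a,x\rangle]_+$ and $R=2\tau(\|x\|+\|\bar x\|)$ yields (6.4), and hence uniqueness. $\square$

In the worst case, semidefinite programs can have only solutions of doubly exponential size [22]. The exponent $2^{-(p-1)}$ of [27] also means that exponentially many correct digits in the residual may be needed to locate a solution. The next theorem shows that a random perturbation of $(A,a)$ removes both obstacles for all right-hand sides at once.

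**Theorem 6.3 (smoothed polynomial-time approximation of semidefinite solutions).** *There are a polynomial $P$ and a polynomial-time algorithm with the following property. Let $K=\mathbb S^p_+$, and let $A_0$, $a_0$ and $\sigma,\varepsilon\in(0,1)$ be rational data of total bit size $\ell$. Put $Q:=2^{P(\ell)}$. Form $(A,a)$ by adding to each entry of $(A_0,a_0)$ an independent number $\sigma j/Q$, with $j$ uniform on $\{0,\dots,Q-1\}$.*

*With probability at least $1-\varepsilon$, the following holds for every rational $b$ with $v(b)$ finite and every rational $\delta\in(0,1)$. Problem (6.3) has a unique solution $x(b)$, and the algorithm, given the data, $(A,a)$, $b$ and $\delta$, returns a rational $x\in K$ with $\|x-x(b)\|\le\delta$.*

**Proof.** The graphs defining $\gamma_K$ and $\gamma'_K$ have formats polynomial in $\ell$. Under the continuous distribution in Theorem 4.2(ii), there is therefore a number $\tau=2^{P_1(\ell)}$, with a universal polynomial $P_1$, that satisfies the hypothesis of Lemma 6.2 with probability at least $1-\varepsilon/2$.

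We pass to the discrete distribution by a standard argument; compare [17]. The event $\max\{\gamma_K,\gamma'_K\}>\tau$ is described by a formula of polynomial size with a bounded number of quantifier blocks. By Lemma 2.1(ii), it meets every line parallel to an axis in at most $2^{P_2(\ell)}$ intervals. The probability of an interval changes by at most $1/Q$ when a uniform variable on $[0,1]$ is replaced by a uniform variable on $\{0,1/Q,\dots,(Q-1)/Q\}$. Replacing the $k\le\ell$ coordinates one at a time changes the probability of the event by at most $k2^{P_2(\ell)}/Q$. This is at most $\varepsilon/2$ for a suitable $P$.

Assume now that the hypothesis of Lemma 6.2 holds. Given $b$ and $\delta$, put

$$R:=1+4p\tau^6\|b\|_1,\qquad\delta':=\frac{\delta^2}{8\tau^3R},\qquad\Lambda:=\frac{2\tau R+1}{\delta'}.$$

The convex body $K_R:=\{X\succeq0\mid\operatorname{tr}X\le R\}$ contains $x(b)$ and lies in $R\mathbb B$. It has an explicit inscribed ball and a polynomial-time membership test. Apply the ellipsoid method [14, Theorem 4.3.13] to

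$$h(x):=\langle a,x\rangle+\Lambda\|Ax-b\|_1,$$

and move its output slightly toward the center of the inscribed ball. In polynomial time this gives a rational $x\in K_R$ with

$$h(x)\le\min_{K_R}h+\delta'\le v(b)+\delta'.$$

Hence $\langle a,x\rangle-v(b)\le\delta'$. Also $\Lambda\|Ax-b\|_1\le2\tau R+1$, that is, $\|Ax-b\|_1\le\delta'$. By (6.4) we conclude that $\|x-x(b)\|^2\le4\tau^3R\cdot2\delta'=\delta^2$. $\square$

**Remark 6.4 (scope of the complexity result).** The vector $b$ may be chosen after the perturbation is known, and neither Slater's condition nor a dual solution is required. The algorithm solves the perturbed problem, and it does not decide whether a given $b$ is feasible. We have not tried to optimize the polynomials involved.

## 7 Applications to Convergence Rates of Proximal Point Method

The proximal point method [26] for a maximal monotone operator $T$ generates the iterates

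$$x_{k+1}=(I+\lambda_kT)^{-1}(x_k),\qquad\lambda_k>0.\tag{7.1}$$

The rates in [18, Section 7] depend on the order and modulus of subregularity of $T$. Our results supply these quantities for two families of subdifferential operators, independently of $b$. The passage from growth conditions to rates is standard [5].

**Theorem 7.1 (convergence rates uniform in the right-hand side).** *Let $F$ have a compact convex definable graph.*

**(i)** *Let $(A,a)$ and $\kappa$ be as in Theorem 6.1(i), and let $b\in\operatorname{rge}F_A$. Let $T$ be the subdifferential of the sum of $\varphi$ and the indicator function of $F_A^{-1}(b)$. Then the iterates (7.1) satisfy*

$$\|x_{k+1}-x(b)\|\le(1+\lambda_k/\kappa)^{-1}\|x_k-x(b)\|.$$

**(ii)** *Let $\gamma(F_A)<c<\infty$, and let $b\in\mathbb R^m$ be arbitrary. Put $\psi(x):=\frac12d(b;F_A(x))^2$, $T:=\partial\psi$ and $Z:=T^{-1}(0)$. Then*

$$d(x;Z)^3\le2c^4\,d\big(0;T(x)\big)\quad\text{for all }x.$$

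*For $\lambda_k\equiv\lambda$, the iterates (7.1) converge to a point $x_\infty\in Z$, and*

$$\|x_k-x_\infty\|^2\le\frac4k\Big(\frac{c^4}{\lambda}+d(x_0;Z)^2\Big)\quad\text{for all }k\ge1.$$

**Proof.** In (i), the point $x_{k+1}$ is feasible and $(x_k-x_{k+1})/\lambda_k\in T(x_{k+1})$. By the subgradient inequality and (6.2),

$$\langle x_k-x_{k+1},x_{k+1}-x(b)\rangle\ge\lambda_k\big(\varphi(x_{k+1})-v(b)\big)\ge\frac{\lambda_k}{\kappa}\|x_{k+1}-x(b)\|^2.$$

Add $\|x_{k+1}-x(b)\|^2$ to both sides and use the Cauchy–Schwarz inequality.

In (ii), the function $\psi$ is proper, convex, and lower semicontinuous. Let $\bar b$ be the projection of $b$ onto $\operatorname{rge}F_A$. Then $Z=F_A^{-1}(\bar b)$, and $\|y-b\|^2\ge\|\bar b-b\|^2+\|y-\bar b\|^2$ for all $y\in\operatorname{rge}F_A$. Theorem 4.2(i) gives

$$\psi(x)-\min\psi\ge\tfrac12d\big(\bar b;F_A(x)\big)^2\ge\frac{d(x;Z)^4}{2c^4}.$$

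Together with the subgradient inequality, this proves the first assertion. For every $z\in Z$ we also have

$$\|x_k-z\|^2\ge\|x_{k+1}-z\|^2+2\lambda\big(\psi(x_{k+1})-\min\psi\big).\tag{7.2}$$

Thus the numbers $e_k:=d(x_k;Z)^2$ satisfy $e_k\ge e_{k+1}+\lambda c^{-4}e_{k+1}^2$. As long as $e_{k+1}>0$, it follows that

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{1}{c^4/\lambda+e_0}.$$

Hence $e_k\le(c^4/\lambda+e_0)/k$. Finally, (7.2) with $z$ equal to the projection of $x_k$ onto $Z$ shows that $\|x_j-x_k\|\le2\sqrt{e_k}$ for all $j\ge k$. So the iterates converge to a point of $Z$ at the stated rate. $\square$
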